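# The log-linear model as limit experiment for discretely observed parabolic SPDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a parabolic SPDE on an interval whose volatility is an unknown function of the space variable. The solution is recorded at $n$ times and $m\asymp n^\rho$ locations. We prove that these $nm$ dependent observations are asymptotically equivalent, in Le Cam's sense, to a regression with $m$ independent normal responses. The regression function is the log-volatility and the error variance is the known constant $2/n$. The result is global and covers every $\rho>0$. We determine the Hölder regularity that is necessary and sufficient for it. The critical regularity equals $3/2$ for $\rho\le1/2$ and then decreases, through three further phases, towards $1/2$. In particular, the log-linear model known for realized volatilities describes the whole experiment once its error variance is lowered to $2/n$.

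## 1 Introduction

Much of the statistical theory for discretely observed stochastic partial differential equations (SPDEs) rests on power variations, see Bibinger and Trabs (2020), Cialenco and Huang (2020) and Chong (2020). Hildebrandt and Trabs (2021) studied optimal rates for constant coefficients on general grids. Bibinger and Bossert (2023) found that the logarithms of the realized volatilities at $m$ locations behave like the responses of a linear regression. Its slope is minus the curvature parameter of the SPDE and its error variance is $\Gamma\pi/n$, with a universal constant $\Gamma\pi\approx2.357$. Bossert (2024) extended this to several space dimensions.

That regression describes the limit law of particular statistics, and it requires $m$ to be of smaller order than $\sqrt n$. We ask whether the data themselves form a regression experiment. If so, every decision problem with bounded loss, parametric or not, reduces to its counterpart for independent normal observations.

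For $(t,y)\in[0,1]^2$, consider the mild solution of
$$
dX_t(y)=\Big(\theta_2\frac{\partial^2X_t(y)}{\partial y^2}+\theta_1\frac{\partial X_t(y)}{\partial y}+\theta_0X_t(y)\Big)dt+e^{v(y)/2}\,dW_t(y),\tag{1}
$$
with $X_0=0$ and $X_t(0)=X_t(1)=0$, where $W$ is a cylindrical Brownian motion in $L^2[0,1]$. The unknown parameter is the *log-volatility* $v$.

**Assumption 1.** We observe $X_{t_i}(y_j)$ at $t_i=i/n$, $i=1,\dots,n$, and $y_j=j/(m+1)$, $j=1,\dots,m$. Here $n\to\infty$ and $m\asymp n^\rho$ for some $\rho\in(0,\infty)$.

For $s=k+a$ with $k\in\mathbb N_0$ and $a\in(0,1]$, let $\mathcal H^s(R)$ be the set of functions on $[0,1]$ whose derivatives up to order $k$ are bounded by $R$ and whose $k$th derivative is $a$-Hölder with constant $R$. We write $|f|_m=\max_j|f(y_j)|$.

**Assumption 2.** The parameter set $\Theta$ is a subset of $\mathcal H^s(R)$ and $\theta_2>0$ is known. The pair $\vartheta=(\theta_0,\theta_1)$ is a known bounded function of $v$ with $|\vartheta(v)-\vartheta(u)|\le C|v-u|_m$ for $u,v\in\Theta$.

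This allows a fixed operator together with a full Hölder ball. It also allows the model of Bibinger and Bossert (2023) with known $\theta_0,\theta_2$ and unknown volatility $\sigma^2$ and curvature $\kappa=\theta_1/\theta_2$. Their noise is cylindrical in $L^2(e^{\kappa y}dy)$, so their model is (1) with
$$
v(y)=\log\sigma^2-\kappa y,\qquad\theta_1=\kappa\theta_2.\tag{2}
$$
We do not treat unknown $\theta_2$. The data identify it (Hildebrandt and Trabs 2021), so the limit experiment would need a further component. Risk lower bounds derived from our result remain valid in that larger model.

Asymptotic equivalence with Gaussian shifts goes back to Brown and Low (1996) and Nussbaum (1996). For Gaussian variances it is known for independent data (Grama and Nussbaum 1998), stationary time series (Golubev, Nussbaum and Zhou 2010) and martingales observed with noise (Reiß 2011). The closest general result is by Butucea, Meister and Rohde (2024). They treat $N$-dimensional Gaussian vectors whose covariance is well approximated in a space of dimension $K$ with $K^{10}\log N=o(N)$. We need $K=m$, which can be almost as large as $N=nm$. Castruccio (2026) and Simas and Wallin (2026) prove finite-dimensional efficiency results under infill asymptotics for fields whose smoothness does not depend on the direction. Pasemann and Reiß (2025) give information bounds for SPDEs observed with noise. We are not aware of an earlier published equivalence with Gaussian regression for discrete observations of an SPDE.

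Section 2 presents the equivalence and its consequence for curvature estimation. Section 3 shows that the smoothness condition cannot be weakened. Section 4 contains the proofs.

## 2 Asymptotic equivalence with regression for the log-volatility

The Le Cam distance $\Delta$ between two experiments is the smallest total variation error, uniform in the parameter, with which each can be transformed into the other by a Markov kernel. Attainable risks for losses with values in $[0,1]$ differ by at most $\Delta$, see Le Cam and Yang (2000).

Let $\mathcal E_n$ be the experiment generated by the observations in Assumption 1. Let $\mathcal G_n$ be the regression experiment
$$
Y_j=v(y_j)+\sqrt{2/n}\,Z_j,\qquad j=1,\dots,m,\quad v\in\Theta,\tag{3}
$$
with independent standard normal $Z_j$.

**Example 1.** Suppose that we had $n$ independent $\mathcal N(0,e^{v(y_j)})$ variables at each location. Each carries Fisher information $1/2$ about $v(y_j)$, and the logarithm of their mean square is approximately distributed as $Y_j$. Thus (3) corresponds to $nm$ independent observations, each of which depends on $v$ at its own location only.

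In $\mathcal E_n$, the observations are strongly dependent and each involves the whole function $v$. Nevertheless the same limit arises. Define
$$
s^*(\rho)=\begin{cases}3/2,&0<\rho\le1/2,\\ 2-\rho,&1/2\le\rho\le3/4,\\ (3+\rho)/(4\rho),&3/4\le\rho\le1,\\ (1+\rho)/(2\rho),&\rho\ge1.\end{cases}
$$

**Theorem 1.** Grant Assumptions 1 and 2 with $s>s^*(\rho)$. Then $\Delta(\mathcal E_n,\mathcal G_n)=\mathcal O(n^{-\eta})$ for some $\eta>0$.

The limit experiment does not involve the differential operator, and its form does not change when $m$ passes $\sqrt n$. Optimal rates and constants for estimating $v$, confidence bands, and tests of the log-linear specification (2) all carry over from (3). Since affine functions are smooth, the model (2) is covered for every $\rho$.

**Corollary 2.** Grant Assumption 1 in the model (2), with $(\log\sigma^2,\kappa)$ in a compact rectangle with non-empty interior. Then $\mathcal E_n$ is asymptotically equivalent to the normal linear model
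$$
Y_j=\log\sigma^2-\kappa y_j+\sqrt{2/n}\,Z_j.
$$
For every bounded, continuous, non-decreasing $\ell\ge0$ and $Z\sim\mathcal N(0,1)$,
$$
\lim_{n\to\infty}\inf_{\hat\kappa}\sup_{\sigma^2,\kappa}\mathbb E\big[\ell(\sqrt{nm}\,|\hat\kappa-\kappa|)\big]=\mathbb E\big[\ell(\sqrt{24}\,|Z|)\big].
$$

The least squares estimator based on realized volatilities has asymptotic variance $12\Gamma\pi\approx28.3$, in the limit where its design interval fills $[0,1]$. Its efficiency is therefore $2/(\Gamma\pi)\approx0.85$.

## 3 Sharpness of the smoothness threshold

**Theorem 3.** Grant Assumption 1, fix $\theta_0,\theta_1,\theta_2$, and let $\Theta=\mathcal H^s(R)$ with $R>0$. If $0<s\le s^*(\rho)$, then $\liminf_{n\to\infty}\Delta(\mathcal E_n,\mathcal G_n)>0$.

Hence equivalence over a Hölder ball holds if and only if $s>s^*(\rho)$. Two different mechanisms are responsible.

For $\rho\le1/2$ and for $\rho\ge1$, the SPDE contains information that the regression lacks. Noise injected between the locations diffuses to them. A perturbation of size $m^{-s}$ that vanishes at all $y_j$ has information of order $m^{1-2s}\min(n,m^2)$.

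For $1/2<\rho<1$, the regression contains information that the SPDE lacks. Diffusion blurs oscillations of $v$ of frequency $K\ge\sqrt n$, and their Fisher information falls short of that in (3) by a fraction of order $K/m$. Although this fraction tends to zero, its effect accumulates over about $K$ coordinates. The decisive frequency is $K=\max(\sqrt n,m^{2/3})$, which explains the change at $\rho=3/4$.

## 4 Proofs of the theorems

### 4.1 Preliminaries

Put $N=nm$, $M=m+1$, $h=1/M$ and $\langle k\rangle=1+|k|$. We write $a\lesssim b$ for $a\le Cb$ and $a\preceq b$ for $a\le C(\log n)^Cb$, uniformly in all parameters. A quantity is called *small* if it is $\mathcal O(n^{-\eta})$ for some $\eta>0$. The symbol $\|\cdot\|$ denotes $L^2$ norms and operator norms, and $\|\cdot\|_{HS}$ the Hilbert–Schmidt norm. Functions of $y$ act as multiplication operators. By Devroye, Mehrabian and Reddad (2018), if $I+E$ is positive definite, then
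$$
\mathrm{TV}\big(\mathcal N(0,I),\mathcal N(0,I+E)\big)\asymp\min(1,\|E\|_{HS}).\tag{4}
$$

**Covariances.** Let $A_\vartheta$ be the differential operator in (1), and let $L_\vartheta=\partial_t-A_\vartheta$ with zero initial and boundary values. Define $S_\vartheta:\mathbb R^N\to L^2([0,1]^2)$ by $S_\vartheta^*f=((L_\vartheta^{-1}f)(t_i,y_j))_{i,j}$. The observations are centered normal with covariance
$$
\Sigma(v,\vartheta)=S_\vartheta^*e^vS_\vartheta .
$$
With $\kappa=\theta_1/\theta_2$, the field $e^{\kappa y/2}X$ solves the *reduced equation*. This equation has log-volatility $v+\kappa y$, no first-order term, eigenfunctions $\sin(\pi ky)$ and eigenvalues $-\lambda(k)$, where
$$
\lambda(k)=\theta_2\pi^2k^2+\lambda_0,\qquad\lambda_0=\theta_1^2/(4\theta_2)-\theta_0 .
$$
Let $V$ be the range of $S$ for the reduced equation. For bounded $b=b(y)$, let $P_b$ be the orthogonal projection onto $e^{b/2}V$, and put $P=P_0$. For bounded $u$, the map $U=e^{u/2}S_\vartheta\Sigma(u,\vartheta)^{-1/2}$ is an isometry onto $e^{b/2}V$ with $b=u+\kappa y$, and
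$$
\Sigma(u,\vartheta)^{-1/2}\,\Sigma(v,\vartheta)\,\Sigma(u,\vartheta)^{-1/2}=U^*e^{v-u}U.\tag{5}
$$

For real $k$, the operator $T_kf(t)=\int_t^1e^{-\lambda(k)(r-t)}f(r)\,dr$ on $L^2[0,1]$ satisfies
$$
\|T_k\|\lesssim\langle k\rangle^{-2},\qquad\|T_k\|_{HS}\lesssim\langle k\rangle^{-1}.\tag{6}
$$
For $c\in\mathbb C^n$, put $u_k[c](t)=\sum_ic_ie^{-\lambda(k)(t_i-t)}1_{\{t<t_i\}}$. The $c_i$ are the jumps of this function, which is a multiple of $e^{\lambda(k)t}$ between observation times. Therefore
$$
|c|^2\lesssim(n+k^2)\,\|u_k[c]\|^2.\tag{7}
$$
Applying (7) to the modes $k=1,\dots,m$ and using the discrete orthogonality of the sine functions, we see that the eigenvalues of $\Sigma(v,\vartheta)$ are bounded below by a negative power of $n$.

**Lemma 4.** Let $u,v,\vartheta,\vartheta'$ be bounded. For every $K\ge1$,
$$
\Sigma(u,\vartheta)^{-1/2}\big(\Sigma(v,\vartheta')-\Sigma(v,\vartheta)\big)\Sigma(u,\vartheta)^{-1/2}=E_1+E_2
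$$
with $\|E_1\|_{HS}\lesssim\sqrt K\,|\vartheta-\vartheta'|$ and $\|E_2\|\lesssim|\vartheta-\vartheta'|/K$. In particular, this matrix has operator norm $\lesssim|\vartheta-\vartheta'|$ and Hilbert–Schmidt norm $\lesssim N^{1/6}|\vartheta-\vartheta'|$.

*Proof.* We have $S_{\vartheta'}^*=S_\vartheta^*(I+Z)$ with $Z=(A_{\vartheta'}-A_\vartheta)L_{\vartheta'}^{-1}$, and $A_{\vartheta'}-A_\vartheta$ is of first order. Up to conjugation with $e^{\kappa'y/2}$, the operator $L_{\vartheta'}^{-1}$ acts on the $k$th sine mode as $T_k^*$. Splitting at $k=K$ and using (6) decomposes $Z$ with the stated bounds. Inserting $Z$ in the covariance gives the first claim. For the others, take $K=1$ and $K=N^{1/3}$. ∎

**Interpolation spaces.** Let $L=\lceil\log_2(m-1)\rceil$. At level $l\le L$, use as knots the $y_j$ with $j=1+\lfloor a(m-1)2^{-l}\rfloor$, $a=0,\dots,2^l$. These sets are nested and have gaps of order $2^{-l}$, and level $L$ contains all $y_j$. Let $\Pi_l$ be piecewise linear interpolation at these knots, continued affinely to $[0,y_1]$ and $[y_m,1]$. Let $F_l$ be its range, and put $\Pi=\Pi_L$ and $\Pi_{-1}=0$. We equip $F_L$ with the information of (3),
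$$
\langle f,g\rangle_*=\frac n2\sum_{j=1}^mf(y_j)g(y_j).
$$
For $f\in F_l$ and $K=2^l$,
$$
\|f\|_*^2\asymp N\|f\|^2,\qquad\|f\|_\infty\lesssim K^{1/2}\|f\|,\qquad\|f'\|\lesssim K\|f\|.\tag{8}
$$
For $f$ in a Hölder ball of order $s\le2$,
$$
\|f-\Pi_lf\|_\infty\lesssim2^{-ls},\qquad\|(\Pi_l-\Pi_{l-1})f\|_\infty\lesssim\min(|f|_m,2^{-ls}).\tag{9}
$$

### 4.2 From Gaussian covariances to Gaussian shifts

The next result is not specific to SPDEs. Its proof uses the drift representation of Föllmer (1985), in the spirit of the martingale embeddings of Eldan, Mikulincer and Zhai (2020). Coupling from coarse to fine scales is a familiar device, see Brown, Carter, Low and Zhang (2004).

**Proposition 5.** Let $F_0\subset\dots\subset F_L$ be Euclidean spaces with inner product $\langle\cdot,\cdot\rangle_*$ and dimension at most $N$, where $N\ge2$. Let $f\mapsto A_f$ be a linear map into the symmetric $N\times N$ matrices. Put
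$$
\alpha_l=\sup_{f\in F_l,\ \|f\|_*=1}\big|\tfrac12\operatorname{tr}A_f^2-1\big|,\qquad\beta_l^2=\Big\|\sum_aA_{f_a}^2\Big\|,
$$
where $(f_a)$ is an orthonormal basis of $F_l$. Suppose that $\alpha_l,\beta_l\le\Lambda$ for some $\Lambda\ge1$. To each parameter value associate a symmetric matrix $E$ with $\|E\|\le\varepsilon\le1/2$ and an element $g=\sum_lg_l$ with $g_l\in F_l$. Then the Le Cam distance between $\{\mathcal N(0,I+E)\}$ and the standard Gaussian shift $\{\mathcal N(g,I)\}$ on $F_L$ is at most a universal constant times
$$
\sup\Big\{\|E-A_g\|_{HS}+\varepsilon\|E\|_{HS}+\Lambda(L+1)\log N\sum_l(\alpha_l+\beta_l+\varepsilon)\|g_l\|_*\Big\}.
$$

*Proof.* **An isometry adapted to the scales.** For a linear map $G:F_L\to\mathbb R^N$, let $\delta_l$ be the norm of the quadratic form $|Gf|^2-\|f\|_*^2$ on $F_l$. We construct an isometry $J=J(G):F_L\to\mathbb R^N$ with
$$
\|(G-J)|_{F_l}\|\lesssim(L+1)\delta_l\quad\text{for all }l.\tag{10}
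$$
If two isometries $U,U'$ of the same space have distance $\delta$, there is an orthogonal matrix $O$ with $OU=U'$ and $\|O-I\|\le8\delta$. This is trivial for $\delta\ge1/4$. Otherwise, take the orthogonal polar factor of $U'U^*+(I-U'U'^*)(I-UU^*)$, a matrix within $2\delta$ of $I$.

Let $U_l$ be an isometric polar factor of $G|_{F_l}$, so that $\|G|_{F_l}-U_l\|\le\delta_l$. Choose $O_l$ with $O_lU_l=U_{l-1}$ on $F_{l-1}$ and $\|O_l-I\|\le16\delta_l$. Then $J=O_1\cdots O_LU_L$ equals $O_1\cdots O_lU_l$ on $F_l$, which gives (10). All choices can be made measurably in $G$.

**Change of measure.** Given $\xi\sim\mathcal N(0,I+E)$, set $B_t=t\xi+B_t^\circ$ with an independent Brownian bridge $B^\circ$ in $\mathbb R^N$. Observing $B$ is equivalent to observing $\xi$. Under its law $\mathbb P_E$, we have $B_t\sim\mathcal N(0,t(I+tE))$. Gaussian conditioning shows that $B$ is a Brownian motion with drift $E(I+tE)^{-1}B_t$.

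Put $G_tf=A_fB_t/\sqrt{2t}$, $J_t=J(G_t)$ and $Y=\int_0^1\sqrt{2t}\,J_t^*\,dB_t$. By Lévy's theorem, $Y$ is standard normal in $F_L$ under Wiener measure $\mathbb P_0$. Define
$$
d\mathbb Q_g=\exp\big(\langle g,Y\rangle_*-\tfrac12\|g\|_*^2\big)\,d\mathbb P_0 .
$$
The statistic $Y$ is sufficient for $\{\mathbb Q_g\}$, so this family is equivalent to the Gaussian shift. Under $\mathbb Q_g$, the process $B$ has drift $\sqrt{2t}\,J_tg$. Girsanov's theorem gives
$$
\mathrm{KL}(\mathbb P_E,\mathbb Q_g)=\frac12\int_0^1\mathbb E_E\Big|\big(E(I+tE)^{-1}-A_g\big)B_t+\sqrt{2t}\,(G_t-J_t)g\Big|^2dt .
$$
The first term has $L^2$ norm $\lesssim\|E-A_g\|_{HS}+\varepsilon\|E\|_{HS}$. By (10) and Pinsker's inequality, it remains to prove for $G=G_t$ that
$$
(\mathbb E_E\delta_l^2)^{1/2}\lesssim\Lambda\log N\,(\alpha_l+\beta_l+\varepsilon).\tag{11}
$$

**Concentration.** Restrict $G$ to $F_l$, drop the index $l$, and write $A_a=A_{f_a}$. Since $\mathbb E|Gf|^2=\frac12\operatorname{tr}(A_f^2(I+tE))$, we have $\|\mathbb EG^*G-I\|\le\alpha+\varepsilon(1+\alpha)$.

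Let $\tilde G$ be an independent copy of $G$. Jensen's inequality and the rotation $(G\pm\tilde G)/\sqrt2$ give $\mathbb E\|G^*G-\mathbb EG^*G\|^2\le4\,\mathbb E\|\tilde G^*G\|^2$. For a centered Gaussian $d_1\times d_2$ matrix $H$, Theorem 4.1.1 of Tropp (2015) implies
$$
\mathbb E\|H\|^2\lesssim\log(d_1+d_2)\max\big(\|\mathbb EHH^*\|,\|\mathbb EH^*H\|\big).
$$
We apply this bound three times.

First, $\|\mathbb EGG^*\|\lesssim\beta^2$, so that $\mathbb E\|G\|^2\lesssim\log N\,(1+\alpha+\beta^2)$.

Second, conditionally on $\tilde G$, the two variance parameters of $\tilde G^*G$ are $\lesssim\beta^2\|\tilde G\|^2$ and $\lesssim\|H\|^2$. Here $H$ is the map $f\mapsto A_f\tilde G$, with the Hilbert–Schmidt norm on its range.

Third, $\|\mathbb EH^*H\|\lesssim\beta^2(1+\alpha)$. For vectors $x_a\in\mathbb R^N$ with $\sum_a|x_a|^2=1$, we also have
$$
\mathbb E|H^*x|^2\lesssim\sum_{a'}\Big|\sum_aA_aA_{a'}x_a\Big|^2\le\beta^2\sum_{a,a'}|A_{a'}x_a|^2\le\beta^4 .
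$$
Altogether $\mathbb E\|\tilde G^*G\|^2\lesssim(\log N)^2\beta^2(1+\alpha+\beta^2)$, and (11) follows. ∎

### 4.3 The Fisher information

By (5), the Fisher information for the log-volatility is $\mathcal I_b(f,g)=\frac12\operatorname{tr}(P_bfP_bg)$. Put $P_b^\perp=I-P_b$ and
$$
\nu_b(F)=\operatorname{tr}(P_bF),\qquad D_b(f,g)=\operatorname{tr}(P_bfP_b^\perp g),\qquad D_b(f)=\|P_b^\perp fP_b\|_{HS}^2 .
$$
We omit the index when $b=0$. Then $\nu_b$ is a measure of mass $N$, and
$$
2\mathcal I_b(f,g)=\nu_b(fg)-D_b(f,g).\tag{12}
$$
If $p(z,z')$, $z=(t,y)$, is the kernel of $P$, then
$$
D(f,g)=\frac12\iint\big(f(y)-f(y')\big)\big(g(y)-g(y')\big)\,p(z,z')^2\,dz\,dz'.\tag{13}
$$
This is the covariance formula for determinantal point processes, see Soshnikov (2000). The next lemma reduces all estimates to constant coefficients.

**Lemma 6.** Uniformly for bounded $b$,
$$
D_b(f)\asymp D(f),\qquad|\nu_b(F)-\nu(F)|\lesssim\big(D(b)D(F)\big)^{1/2}.
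$$

*Proof.* If $U$ is an isometry onto $V$, then $U_b=e^{b/2}U(U^*e^bU)^{-1/2}$ is an isometry onto $e^{b/2}V$. Since $P_b^\perp e^{b/2}P=0$,
$$
P_b^\perp fU_b=P_b^\perp e^{b/2}\,(P^\perp fU)\,(U^*e^bU)^{-1/2}.
$$
Hence $D_b(f)\lesssim D(f)$, and the converse follows by symmetry. Next, $\partial_\tau P_{\tau b}=\frac12(P_{\tau b}^\perp bP_{\tau b}+P_{\tau b}bP_{\tau b}^\perp)$ gives $\partial_\tau\nu_{\tau b}(F)=D_{\tau b}(b,F)$. Integrate over $\tau\in[0,1]$ and use the Cauchy–Schwarz inequality. ∎

We now pass to the torus $\mathbb R/2\mathbb Z$. Let $\tilde P$ project onto the span of the periodic Green functions of the reduced equation at the points $(t_i,jh)$, $j=1,\dots,2M$. It commutes with the reflection $\mathsf r:y\mapsto-y$, and $P$ is its restriction to odd functions. Multipliers are extended evenly and expanded as $F=\sum_q\hat F_qe^{\mathrm i\pi qy}$. With $\tilde\nu(F)=\operatorname{tr}(\tilde PF)$, we have $\nu(F)\le\tilde\nu(F)$ for $F\ge0$, and
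$$
\nu(F)=\tfrac12\tilde\nu(F)-\tfrac12\operatorname{tr}(\tilde P\mathsf rF).\tag{14}
$$
The measure $\tilde\nu$ is $h$-periodic and gives mass $n$ to each interval of length $h$. Consider the quadrature error
$$
Q(F)=\tilde\nu(F)-n\sum_{j=1}^{2M}F(jh).
$$
By periodicity, $Q(F)=\tilde\nu(F-F^\flat)$, where $F^\flat$ is either the piecewise linear or the nearest-neighbour interpolant on the grid $h\mathbb Z$. Moreover, $Q$ vanishes on trigonometric polynomials of degree less than $2M$. Let $\operatorname{dist}(y)$ be the distance from $y$ to $h\mathbb Z$, and put
$$
d(K)=\min(\sqrt n\,K^2,\ nK).
$$

**Lemma 7.**

(i) On each grid cell, $\int\operatorname{dist}^2d\tilde\nu\preceq1$ and $\int\operatorname{dist}\,d\tilde\nu\preceq\min(\sqrt n,nh)$.

(ii) $D(f)\preceq\sqrt n\,\|f'\|^2$. If $\|f\|\lesssim a$ and $\|f'\|\lesssim Ka$ with $1\le K\lesssim m$, then $D(f)\preceq d(K)a^2$.

(iii) If $\sum_q|\hat F_q|<\infty$, then
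$$
\Big|\nu(F)-n\sum_{j=1}^mF(y_j)-\tfrac12Q(F)\Big|\lesssim\sum_q|\hat F_q|\min(n,q^2\log n).
$$

*Proof.* Group the Fourier modes $k$ by their residue $p$ modulo $2M$. We call the corresponding subspace the *fibre* $p$ and identify it with $\ell^2(\mathbb Z;L^2[0,1])$ via $k=p+2Ma$. On this fibre, $\tilde P$ is the projection $\mathsf P_p$ onto the $n$-dimensional range of
$$
\mathsf S_pc=(u_{p+2Ma}[c])_{a\in\mathbb Z}.
$$
These definitions make sense for real $p$, and replacing $p$ by $p+2M$ only shifts the index. Multiplication by $e^{\mathrm i\pi qy}$ maps fibre $p$ to fibre $p+q$ and is the identity in these coordinates.

The resolvent identity reads
$$
u_{k'}-u_k=\big(\lambda(k)-\lambda(k')\big)T_{k'}u_k.\tag{15}
$$
With (6), it gives $\|u_k\|\lesssim\|u_{k'}\|$ whenever $|k'|\le|k|$. Counting such $k'$ in the fibre yields $\|u_k\|^2\lesssim(1+|k|/M)^{-1}\|\mathsf S_pc\|^2$.

Let $W_k$ be operators with $\|W_k\|_{HS}\lesssim1$ and $\|W_k\|\lesssim\langle k\rangle^{-1}$. For $|p|\le M$, the map $\mathsf S_pc\mapsto(W_ku_k[c])_k$ then has squared Hilbert–Schmidt norm
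$$
\lesssim\min\big(\log n,\ n\langle p\rangle^{-2}\big).\tag{16}
$$
Indeed, the modes $|k|\le n$ contribute $\lesssim\sum_{|k|\le n}(1+|k|/M)^{-1}\lesssim\log n$, the sum being over the fibre. The other modes form a map of rank at most $n$ and norm $\lesssim1/n$. The second bound holds because the whole map has rank at most $n$ and norm $\lesssim\langle p\rangle^{-1}$.

Since $\partial_ku_k=-\lambda'(k)T_ku_k$, the bound (16) applies to $(\partial_p\mathsf S_p)\mathsf S_p^{-1}$ on the range of $\mathsf S_p$. Hence
$$
\|\partial_p\mathsf P_p\|_{HS}^2\lesssim\min\big(\log n,\ n\langle p\rangle^{-2}\big),\qquad|p|\le M.\tag{17}
$$

(i) Multiplication by $e^{2\pi\mathrm iy/h}-1$ takes differences of neighbouring entries in each fibre. For neighbours with $|k|\le|k'|$, we have $u_{k'}-u_k=MW_ku_k$ with $W_k$ as above, by (15) and (6). Each $k$ occurs at most twice. Summing (16) over the fibres gives $\tilde\nu(|e^{2\pi\mathrm iy/h}-1|^2)\lesssim M^3\log n$. As $\operatorname{dist}(y)\lesssim h|e^{2\pi\mathrm iy/h}-1|$, periodicity yields the first bound. The second follows from the Cauchy–Schwarz inequality and $\operatorname{dist}\le h$.

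(ii) For $|q|\le M$, we claim that
$$
\sum_p\|\mathsf P_{p+q}-\mathsf P_p\|_{HS}^2\preceq\min(\sqrt n\,q^2,\ n|q|).
$$
The sum is at most $q^2\int_{-M}^M\|\partial_p\mathsf P_p\|_{HS}^2dp\preceq\sqrt n\,q^2$. Alternatively, each of the fibres with $|p|\le2|q|$ contributes at most $2n$, and each other fibre contributes $\lesssim nq^2/p^2$. This proves the claim.

Let $f^\circ$ be the trigonometric interpolant of $f$ of degree at most $M$. It satisfies $\|(f^\circ)'\|\lesssim\|f'\|$ and $\|f^\circ\|\lesssim\|f\|+h\|f'\|$. Its frequencies are distinct modulo $2M$, except for $\pm M$. Therefore
$$
D(f^\circ)\preceq\sum_q|\hat f^\circ_q|^2\min(\sqrt n\,q^2,n|q|)\lesssim\min\big(\sqrt n\,\|f'\|^2,\ n\|f^\circ\|\|f'\|\big).
$$
The remainder $r=f-f^\circ$ vanishes on the grid, so $r(y)^2\le\operatorname{dist}(y)\int_{\rm cell}|r'|^2$. By (i), $D(r)\le\tilde\nu(r^2)\preceq\min(\sqrt n,nh)\|f'\|^2$. Both assertions follow.

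(iii) The operator $\mathsf re^{\mathrm i\pi qy}$ maps mode $k$ to mode $-k-q$. For odd $q$ it preserves no fibre, and $\operatorname{tr}(\tilde P\mathsf re^{\mathrm i\pi qy})=0$. For even $q$ it preserves exactly the fibres $p=p_0-q/2$ with $p_0\in\{0,M\}$. There it acts as the unitary involution $\iota:a\mapsto-a$ or $\iota:a\mapsto-a-1$, respectively. Since $\lambda$ is even, $\iota$ fixes the range of $\mathsf P_{p_0}$ pointwise. By (17),
$$
0\le n-\operatorname{tr}(\iota\mathsf P_p)=\tfrac12\|(I-\iota)(\mathsf P_p-\mathsf P_{p_0})\|_{HS}^2\lesssim\min(n,q^2\log n).
$$
Insert this in (14) and use $F(0)+F(1)=2\sum_{q\text{ even}}\hat F_q$. ∎

### 4.4 Proof of Theorem 1

We may assume that $s\le2$. Note that $s^*(\rho)>1/2$, that $s^*(\rho)\ge(1+\rho)/(2\rho)$ for $\rho\ge1/2$, and that $s\le1$ can only occur for $\rho>1$.

Put $H=h$ if $\rho<1/2$. Otherwise let $H\asymp N^{-1/(2s+1)}$ be a multiple of $h$; in this case $h/H$ is small. Define
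$$
\varepsilon_0=(NH)^{-1/2},\qquad\varepsilon=\varepsilon_0(\log n)^C,
$$
with $C$ sufficiently large. Then $\sqrt N\varepsilon^2$, $N^{1/6}\varepsilon$ and $\varepsilon^{1-1/(2s)}$ are small.

Sections 4.1–4.3 and Steps 1–3 below only use that the number of observation times is comparable to the inverse time step. They therefore also apply to the first $n'\ge n/3$ observation times, with $n'$ in place of $n$ in (3).

**Step 1: Interpolation.** We replace $v$ by $\Pi v$ in the noise and keep $\vartheta(v)$. Put $r=v-\Pi v$. By (4) and (5), the total variation error is $\lesssim\nu(r^2)^{1/2}$. By (9), $\nu(r^2)\lesssim Nh^{2s}$, which is small for $\rho\ge1/2$.

Let $\rho<1/2$. On $[h/2,1-h/2]$ we have $|r|\lesssim h^{s-1}\operatorname{dist}$, so this interval contributes $\preceq m^{3-2s}$ by Lemma 7(i). For $[0,h/2]$, take a smooth cutoff $F\ge0$ at scale $h$ that equals one there and vanishes from $h$ on. It differs from its nearest-neighbour interpolant by $\mathcal O(\operatorname{dist}^2/h^2)$ on two cells, and $\sum_qq^2|\hat F_q|\lesssim m^2$. Lemma 7(i) and (iii) give $\nu([0,h/2])\preceq m^2$. The other endpoint is treated in the same way. Thus $\nu(r^2)\preceq m^{3-2s}$, which is small.

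From now on the covariance is $\Sigma_v=\Sigma(\Pi v,\vartheta(v))$.

**Step 2: Local equivalence.** Fix $u\in\Theta$ and consider the $v\in\Theta$ with $|v-u|_m\le\varepsilon$. Use (5) at $(\Pi u,\vartheta(u))$, with $b=\Pi u+\kappa y$, and put
$$
A_f=U^*fU,\qquad g=\Pi(v-u),\qquad g_l=(\Pi_l-\Pi_{l-1})(v-u).
$$
The vector $\Sigma_u^{-1/2}X$ has covariance $I+E$. By (5) and Lemma 4,
$$
\|E\|\lesssim\varepsilon,\qquad\|E-A_g\|_{HS}+\varepsilon\|E\|_{HS}\lesssim\sqrt N\varepsilon^2+N^{1/6}\varepsilon .
$$
We verify that the remaining terms in Proposition 5 are small. Write $K=2^l$. By (8) and (9), $\|g_l\|_*\lesssim\sqrt N\min(\varepsilon,K^{-s})$. Hence $\varepsilon\|g_l\|_*\lesssim\sqrt N\varepsilon^2$.

Since $A_f^2\le U^*f^2U$, we have $\beta_l^2\le\sup_y\sum_af_a(y)^2\lesssim K/N$ by (8). This gives $\beta_l\|g_l\|_*\lesssim\varepsilon^{1-1/(2s)}$.

To bound $\alpha_l$, let $f\in F_l$ with $\|f\|=1$, and put $F=f^2$. On each cell, $F$ differs from its linear interpolant by at most $h\operatorname{dist}\cdot(f')^2$. Lemma 7(i) yields $|Q(F)|\preceq d(K)$. By (8), $F'$ has total variation $\lesssim K^2$ on the torus, so $|\hat F_q|\lesssim\min(1,K^2/q^2)$. Lemma 7(iii) and (ii) then give
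$$
\big|\nu(F)-2\|f\|_*^2\big|\preceq d(K),\qquad D(f)\preceq d(K),\qquad D(F)\preceq Kd(K).
$$
Decomposing $b$ into its levels shows that $D(b)^{1/2}\preceq\sum_ld(2^l)^{1/2}2^{-ls}$. Hence $D(b)\preceq\sqrt n$ for $s>1$, and $D(b)\preceq n$ in all cases. By (12), Lemma 6 and $\sqrt n\,K\le d(K)$, we conclude that
$$
\alpha_l\preceq d(K)/N\quad\text{for }s>1,\qquad\alpha_l\preceq K/m\quad\text{for }s\le1.
$$
In particular, we can take $\Lambda\preceq1$. It remains to bound $\alpha_l\|g_l\|_*$ for $K\lesssim m$.

- If $s\le1$, then $\alpha_l\|g_l\|_*\preceq\sqrt N\,m^{-s}$. This is small because $s>(1+\rho)/(2\rho)$.
- If $\rho\le1/2$, then $d(K)\le\sqrt n\,K^2$ gives $\alpha_l\|g_l\|_*\preceq m^{3/2-s}$, which is small.
- If $\rho>1/2$ and $s>1$, use $d(K)K^{-s}\le n^{(3-s)/2}$ and $d(K)\min(\varepsilon,K^{-s})\le n\varepsilon^{1-1/s}$. They give
$$
\alpha_l^2\|g_l\|_*^2\preceq\min\big(n^{2-s-\rho},\ n^2N^{-(4s-1)/(2s+1)}\big).
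$$
The first term is small if $s>2-\rho$, and the second if $s>(3+\rho)/(4\rho)$. At least one of these conditions holds.

The Gaussian shift with mean $g$ is equivalent to (3). Thus the two experiments restricted to $\{|v-u|_m\le\varepsilon\}$ have small Le Cam distance, uniformly in $u$.

**Step 3: A pilot estimator.** Let $\Theta_0\subset\Theta$ be an $\varepsilon_0$-net for $|\cdot|_m$. By the entropy bound for Hölder balls, we can take $\log|\Theta_0|\lesssim\varepsilon_0^{-1/s}$. We construct $\hat v\in\Theta_0$ with
$$
\sup_{v\in\Theta}\mathbb P_v(|\hat v-v|_m>\varepsilon)\lesssim1/n.\tag{18}
$$
In $\mathcal G_n$, take $Y_j$ if $H=h$ and a local linear smoother with bandwidth of order $H$ otherwise, and project on $\Theta_0$.

For the SPDE, fix a candidate $\vartheta$ and a location $x=y_j$. Consider a hat function of height one and half-width $H$, with knots on the grid and support in $[0,1]$. It has $Q=0$ and Fourier coefficients $\lesssim\min(H,1/(Hq^2))$. By Lemma 7(iii), its $\nu$-integral equals $NH(1+o(1))$, since the error is $\preceq\min(\sqrt n/H,n)$.

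If $H=h$, let $\varphi$ be the hat function at $x$, normalized to $\nu(\varphi)=1$. Otherwise, combine two hats within distance $10H$ of $x$, with supports at least $H$ apart, so that $\nu(\varphi)=1$ and $\nu((y-x)\varphi)=0$. In both cases
$$
\|\varphi\|_\infty+H\|\varphi'\|_\infty\lesssim\varepsilon_0^2,\qquad\nu(|\varphi|)\lesssim1,\qquad\nu(\varphi^2)\lesssim\varepsilon_0^2.
$$
Apply (5) with $u=-\kappa y$, so that $U$ maps onto $V$. Put $\xi=\Sigma(-\kappa y,\vartheta)^{-1/2}X$ and
$$
\hat w_j(\vartheta)=e^{-\kappa x}\,\xi^\top U^*\varphi U\xi .
$$
The matrix $U^*\varphi U$ has trace norm $\lesssim1$ and Hilbert–Schmidt norm $\lesssim\varepsilon_0$. By the tail bound for Gaussian quadratic forms, $|\hat w_j-\mathbb E\hat w_j|\lesssim\varepsilon_0\log n$ outside an event of probability $n^{-A}$, for any prescribed $A$.

By Lemma 4 with $K=1/\varepsilon_0$, the expectation changes by $o(1)|\vartheta-\vartheta(v)|$ if we compute it under $\vartheta$ instead of $\vartheta(v)$. Under $\vartheta$, and with $w=e^{\Pi v+\kappa y}$,
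$$
e^{\kappa x}\,\mathbb E\hat w_j=\operatorname{tr}(P\varphi Pw)=\nu(\varphi w)-D(\varphi,w).
$$
If $H>h$, a Taylor expansion and (9) give $|\nu(\varphi w)-w(x)|\lesssim H^s\asymp\varepsilon_0$. If $H=h$, then $\varphi(y)|y-x|\lesssim\varepsilon_0^2\operatorname{dist}(y)$, and Lemma 7(i) bounds the same difference by $\preceq\sqrt n\,\varepsilon_0^2\lesssim\varepsilon_0$.

To bound $D(\varphi,w)$, let $\chi'(y)=(H+|y-x|)^{-1/2}$. Then $\|\chi'\|^2\lesssim\log n$ and, for all $y,y'$,
$$
|\varphi(y)-\varphi(y')|\,|y-y'|\lesssim\varepsilon_0^2\,|\chi(y)-\chi(y')|^2 .
$$
By (13) and Lemma 7(ii), $|D(\varphi,\bar w)|\preceq\sqrt n\,\varepsilon_0^2\operatorname{Lip}(\bar w)$ for Lipschitz functions $\bar w$. If $s>1$, this gives $|D(\varphi,w)|\preceq\varepsilon_0$.

If $s\le1$, choose $\bar w$ with $\|w-\bar w\|_\infty\lesssim H^s$ and $\operatorname{Lip}(\bar w)\lesssim H^{s-1}$. Then $|D(\varphi,w-\bar w)|\le2\|w-\bar w\|_\infty\nu(|\varphi|)\lesssim H^s$. Also $N\lesssim m^{2s}$ implies $NH^2\gtrsim n^{2s/(2s+1)}\ge\sqrt n$, so $|D(\varphi,\bar w)|\preceq H^s\sqrt n/(NH^2)\lesssim H^s$.

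A union bound now shows that, with probability $1-\mathcal O(1/n)$,
$$
\big|\hat w_j(\vartheta)-e^{v(y_j)}\big|\le\varepsilon_0(\log n)^{C'}+o(1)|\vartheta-\vartheta(v)|
$$
for all $j$ and all $\vartheta$ in a bounded part of the lattice $N^{-1}\mathbb Z^2$. Let $[\cdot]$ denote rounding to this lattice. Define $\hat v$ as a minimizer over $u\in\Theta_0$ of $\max_j|\hat w_j([\vartheta(u)])-e^{u(y_j)}|$. The minimum is $\preceq\varepsilon_0$. By Assumption 2, $|\hat v-v|_m\le\varepsilon_0(\log n)^{C''}+o(1)|\hat v-v|_m$, which proves (18).

**Step 4: Splitting the sample.** Put $t'=t_{\lfloor n/2\rfloor}$ and write
$$
X_t=e^{(t-t')A_\vartheta}X_{t'}+\tilde X_{t-t'},\qquad t>t',
$$
where $\tilde X$ is a copy of $X$ that is independent of the past. Let $\mathcal E_n^1\otimes\mathcal E_n^2$ be the experiment in which the second half of the sample is replaced by the values of $\tilde X$. We show that it has small Le Cam distance to $\mathcal E_n$.

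The first term on the right equals
$$
e^{-\kappa y/2-\lambda_0(t-t')}\sum_{k\ge1}x_k\,e^{-\theta_2\pi^2k^2(t-t')}\sin(\pi ky),
$$
where the $x_k$ have bounded variances. Truncate the sum at $k\le\sqrt n\log n$, and replace the prefactor by its Taylor polynomial of degree $\lceil\log n\rceil$ in $(t,y)$. Since $t-t'\ge1/n$ at the observation times, the $L^2$ error is $\mathcal O(n^{-A})$ for every $A$. The truncated vector lies in a subspace $\mathcal W$ of dimension $r\preceq\sqrt n$ that does not depend on the parameter.

In both experiments, delete the $\mathcal W$-component of the second half. The two remaining covariance matrices differ by $\mathcal O(n^{-A})$ for every $A$, and their eigenvalues are bounded below by a power of $n$. By (4), the two laws have small total variation distance.

It remains to show that the deletion loses no information in either experiment. Denote the retained and deleted coordinates by $x'$ and $x''$. Compute $\hat v$ from the first half, which is part of $x'$, and draw $x''$ from its conditional law given $x'$ under the parameter $\hat v$.

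For the analysis, make a block triangular change of coordinates that turns the true covariance into the identity. By (5) and Lemma 4, the covariance under any $u$ with $|u-v|_m\le\varepsilon$ is $I+\mathcal O(\varepsilon)$ in operator norm. The conditional law under $u$ is thus $\mathcal N(B_ux',C_u)$ on $\mathbb R^r$, with $\|B_u\|+\|C_u-I\|\lesssim\varepsilon$. Its total variation distance to $\mathcal N(0,I)$ is $\lesssim|B_ux'|+\sqrt r\,\varepsilon$. Gaussian concentration gives
$$
\mathbb E\max_{u\in\Theta_0,\ |u-v|_m\le\varepsilon}|B_ux'|\lesssim\varepsilon\big(\sqrt r+\sqrt{\log|\Theta_0|}\big)\preceq n^{1/4}\varepsilon+\varepsilon^{1-1/(2s)} .
$$
This is small. Together with (18), it proves the claim.

**Step 5: Globalization.** We conclude with the two-stage argument of Nussbaum (1996). Let $\mathcal G_n^1,\mathcal G_n^2$ be the regression experiments belonging to the two halves. Compute $\hat v$ from $\mathcal E_n^1$, and apply the kernels of Step 2 with $u=\hat v$ to the independent second factor. By (18), the distance between $\mathcal E_n^1\otimes\mathcal E_n^2$ and $\mathcal E_n^1\otimes\mathcal G_n^2$ is small.

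Next compute $\hat v$ from $\mathcal G_n^2$ and treat the first factor in the same way. This leads to $\mathcal G_n^1\otimes\mathcal G_n^2$, which is equivalent to $\mathcal G_n$ by sufficiency. ∎

### 4.5 Proof of Theorem 3

By the inclusions between Hölder balls, it suffices to consider $s=s^*(\rho)$. We use (5) with $u=0$ and $b=\kappa y$.

**The case $\rho\le1/2$ or $\rho\ge1$.** For a sufficiently small $c>0$, the function $v_1=ch^s\sin^2(\pi y/h)$ belongs to $\Theta$. It has the same law as $v=0$ in $\mathcal G_n$. By (4) and (5), it suffices to show that $\|PBP\|_{HS}\gtrsim1$ for $B=e^{\kappa y}(e^{v_1}-1)$. Note that $B\gtrsim h^s\sin^2(\pi y/h)$.

Let $p\in[M/4,M/2]$ be an integer, let $i\le n$ be a multiple of $\lceil n/M^2\rceil$, and let $e_i$ be the $i$th unit vector. Define $\varphi_{p,i}\in V$ as the normalized odd part of $\mathsf S_pe_i$. There are $r\asymp m\min(n,m^2)$ such vectors.

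Vectors with different $p$ are orthogonal. For equal $p$, their inner product is at most $e^{-\lambda(p)|t_i-t_{i'}|}$, and $\lambda(p)\asymp M^2$. Hence their Gram matrix has bounded operator norm.

As $t_i\ge M^{-2}$, we have $\|u_k[e_i]\|\asymp1/|k|$ throughout the fibre. In particular $\|\mathsf S_pe_i\|\asymp1/M$, and $\|u_p-u_{p+2Ma}\|\gtrsim1/M$ for some fixed large $a$. It follows that
$$
\langle\varphi_{p,i},\sin^2(\pi y/h)\varphi_{p,i}\rangle=\frac{\sum_{k\equiv p}\|u_{k+2M}-u_k\|^2}{4\|\mathsf S_pe_i\|^2}\gtrsim1 .
$$
Therefore $rh^s\lesssim\sum_{p,i}\langle\varphi_{p,i},B\varphi_{p,i}\rangle\lesssim\sqrt r\,\|PBP\|_{HS}$. At $s=s^*(\rho)$ we have $\sqrt r\,h^s\asymp1$, as required.

**The case $1/2<\rho<1$.** Put $K=\lceil\max(\sqrt n,m^{2/3})\rceil$. Then $K/m$ is small, and the definition of $s^*$ gives
$$
NK^{-2s}\asymp(m/K)^2\lesssim K.\tag{19}
$$

*A subspace of oscillating functions.* Let $K'=\lfloor\gamma K\rfloor$, with $\gamma\in(0,1/4)$ to be chosen. Let $\phi$ be an even Schwartz function with orthonormal integer translates and Fourier transform supported in $[-2\pi,2\pi]$, such as the scaling function of Meyer (1992). For $0\le j<K'$, put
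$$
\phi_j(y)=\sqrt{K'}\sum_{a\in\mathbb Z}\sum_\pm\phi\big(K'(y+2a)\pm(j+\tfrac12)\big),\qquad\psi_j(y)=\sqrt2\cos(\pi Ky)\,\phi_j(y).
$$
The $\phi_j$ are cosine polynomials of degree at most $2K'$ and are orthonormal in $L^2[0,1]$. Hence the $\psi_j$ are orthonormal too, their frequencies satisfy $||q|-K|\le2K'$, and $\sum_j|\psi_j|\lesssim\sqrt K$. Every $g$ in their span $\mathcal S$ satisfies $\sum_q|\hat g_q|\lesssim\sqrt{\gamma K}\,\|g\|$.

*The loss of information.* We claim that
$$
D(g)\ge c\,nK\|g\|^2\quad\text{for }g\in\mathcal S,\tag{20}
$$
with $c>0$ independent of $\gamma$. Apply $P^\perp g$ to the odd parts of orthonormal bases of the ranges of $\mathsf P_p$, $2K\le p\le3K$. Keep only the components in the fibres $p+q$, where $q>0$ is a frequency of $g$. The reflected fibre $-p$ does not contribute there, because $2p+q$ is not a frequency of $g$ modulo $2M$. Thus
$$
D(g)\ge\frac12\sum_{p=2K}^{3K}\sum_{q>0}|\hat g_q|^2\,\|(I-\mathsf P_{p+q})\mathsf P_p\|_{HS}^2 .
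$$
For $|k|\ge\sqrt n$ we have $\|u_k[c]\|\asymp|c|/|k|$, by (7) and a geometric series. So, up to $\mathcal O(K/M)$ in operator norm, $\mathsf P_p$ is the projection onto the span of the functions $e^{\lambda(p)t}1_{(t_{i-1},t_i)}$ in the coordinate $a=0$. The same holds for $\mathsf P_{p+q}$.

All $n$ principal angles between these two spans equal the angle between $e^{\lambda(p)t}$ and $e^{\lambda(p+q)t}$ in $L^2[0,1/n]$. This angle is bounded away from zero, since $\lambda(p)\gtrsim n$ and $\lambda(p+q)/\lambda(p)\in[4/3,4]$. Each Hilbert–Schmidt norm above thus has square $\gtrsim n$, and (20) follows.

For $g\in\mathcal S$, we have $Q(g^2)=0$ and $\sum_q|\widehat{(g^2)}_q|\lesssim\gamma K\|g\|^2$. The trapezoidal rule is exact for $g^2$. With Lemma 7(iii), both $n\sum_jg(y_j)^2$ and $\nu(g^2)$ therefore equal $(nM+\mathcal O(\gamma nK))\|g\|^2$. Lemmas 6 and 7(ii) give
$$
|\nu_b(g^2)-\nu(g^2)|\preceq n^{3/4}K\|g\|^2,\qquad nK\|g\|^2\lesssim D_b(g)\preceq nK\|g\|^2.
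$$
By (12), a sufficiently small fixed $\gamma$ yields constants $c_1>c_2>0$ such that, for large $n$ and all $g\in\mathcal S$,
$$
\tfrac N4\|g\|^2\le\mathcal I_b(g,g)\le\tfrac n2(M-c_1K)\|g\|^2,\qquad\tfrac n2\sum_jg(y_j)^2\ge\tfrac n2(M-c_2K)\|g\|^2.\tag{21}
$$

*A decision problem that separates the experiments.* Consider $v=\tau\sum_j\omega_j\psi_j$ with $\omega_j\in\{-1,1\}$ and $\tau=c'K^{-s-1/2}$. Then $\|v\|_\infty\lesssim c'K^{-s}$, and Bernstein's inequality gives $v\in\Theta$ for sufficiently small $c'>0$.

Apply Proposition 5 with the single space $\mathcal S$ and the inner product $\mathcal I_b$. Here $\alpha_0=0$, $\beta_0\lesssim\sqrt{K/N}$ and $\varepsilon\lesssim K^{-s}$. By (19), the bound is $\preceq K^{1/2-s}+\sqrt NK^{-2s}\lesssim K^{1/2-s}$, which is small. On this parameter set, $\mathcal E_n$ is therefore asymptotically equivalent to the Gaussian shift with information $\mathcal I_b$.

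Put $a^2=\tau^2nM/2$, and let $\mathcal F_i$ be the experiment with independent observations
$$
\mathcal N\big(a\sqrt{1-c_iK/M}\;\omega_j,\ 1\big),\qquad0\le j<K'.
$$
By (21), $\mathcal F_1$ is at least as informative as that Gaussian shift, and $\mathcal G_n$ is at least as informative as $\mathcal F_2$.

Let $p_i=\Phi(a\sqrt{1-c_iK/M})$, with $\Phi$ the standard normal distribution function. By (19), $a\lesssim1$ and
$$
\sqrt{K'}\,(p_2-p_1)\gtrsim\sqrt K\,a\,K/M\asymp1.\tag{22}
$$
Give the signs the uniform prior, and ask for a guess of which at least $K'p_2$ entries are correct. In $\mathcal F_i$ the signs are independent given the data, so guessing each sign by that of its observation is optimal. The number of correct entries is then binomial with parameters $K'$ and $p_i$.

By (22) and the central limit theorem, the optimal success probability tends to $1/2$ in $\mathcal F_2$ and has upper limit strictly below $1/2$ in $\mathcal F_1$. The Bayes risks in $\mathcal E_n$ and $\mathcal G_n$ thus differ asymptotically, which proves the theorem. ∎

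### 4.6 Proof of Corollary 2

In (2), $\theta_1=-\theta_2(v(y_m)-v(y_1))/(y_m-y_1)$. Hence Assumption 2 holds with $s=2>s^*(\rho)$, and Theorem 1 applies. In the normal linear model, the least squares estimator of $\kappa$ has variance
$$
\frac{2}{n\sum_j(y_j-\bar y)^2}=\frac{24}{nm}\,(1+o(1)).
$$
It is asymptotically minimax by Anderson's lemma, since the rescaled parameter sets around an interior point exhaust $\mathbb R^2$. Minimax risks for bounded losses differ between the two experiments by $\mathcal O(\Delta)$. ∎
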